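\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{{\cal G}}
\newcommand{\Law}{\mathop{\rm Law}\nolimits}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On weakly interacting \(GI/GI/1\) queues:
uniform propagation of chaos and the critical moment \(3/2\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of \(N\) queues \(GI/GI/1\) with a mean-field interaction is studied.
Without interaction each queue is stable, its hazard rates are bounded, and the
arrival hazard rate is bounded away from zero at infinity. The interaction
multiplies the hazard rates by factors close to one, through arbitrary Borel
kernels. We prove that chaos propagates uniformly in time, for all sufficiently
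weak interactions and all initial laws, if and only if the service time has a
finite moment of some order greater than \(3/2\). In that case the law of any
fixed number of queues is within \(O(1/N)\) of its mean-field approximation in
total variation. This holds in the steady state, and uniformly in time for
initial laws with bounded support. The order \(1/N\) is optimal, and the service
time may have infinite variance. In the opposite case there are arbitrarily weak
smooth interactions with at least three equilibria.

\noindent
keywords: GI/GI/1; mean-field; heavy tails; propagation of chaos; relative entropy

\noindent
MSC: 60K25; 60K35; 90B22
\end{abstract}

\section{Introduction}

The mean-field approach replaces a large system of interacting queues by one
queue whose intensities depend on its own distribution. For the model
\(GI/GI/1\) such a process was constructed by Veretennikov \cite{V}, who let the
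intensities depend on the elapsed arrival and service times in order to admit
heavy tails. That paper treats existence and uniqueness and leaves aside the
convergence of finite systems. The limit is mostly used to predict a steady
state, so one needs convergence uniformly in time, with an estimate of the
error. Here we determine, for weak interactions, how heavy the tail of the
service time \(S\) may be for this to hold.

Mean-field limits with general service times are known for various models on
bounded time intervals, see, for example, \cite{AR}, \cite{BRS}. Less is known
on the infinite interval. Rybko and Shlosman \cite{RS} proved convergence to
equilibrium for a closed network and showed that heavy tails may destroy it.
Bramson, Lu and Prabhakar \cite{BLP} proved asymptotic independence in the
steady state for two monotone load balancing models, and for general routing
rules when the arrival rate is small and \(\E S^2<\infty\). An error of order
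\(1/N\), in the steady state or uniformly in time, has been obtained for the
supermarket model with exponential service \cite{LM}, for population models with
an exponentially stable fixed point \cite{Gast}, and for diffusions under
exponential ergodicity, logarithmic Sobolev inequalities or convexity \cite{DT},
\cite{LL}, \cite{MRW}, \cite{AL}. Butkovsky's theorem on weak nonlinear
perturbations \cite{But} also concerns exponentially ergodic processes. For
deterministic gradient flows a polynomial rate of relaxation is allowed in
\cite{GB}, provided it is integrable. A queue with \(\E S^2=\infty\) relaxes
more slowly than this. Started empty, it is at time \(t\) at a total variation
distance at least \(c\int_t^\infty\PP(S>y)\,dy\) from equilibrium, and this
function of \(t\) is not integrable.

We show that the critical order of the moment is nevertheless \(3/2\). Consider
a stable queue with bounded hazard rates, the arrival hazard rate being bounded
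away from zero at infinity. If \(\E S^p<\infty\) for some \(p>3/2\), then every
sufficiently weak interaction has a globally attracting equilibrium, chaos
propagates uniformly in time, and the steady-state error is \(O(1/N)\) in total
variation (Theorem \ref{thm1}). The kernels need only be measurable. If there
is no such \(p\), then some arbitrarily weak smooth interactions have several
equilibria, and uniform propagation of chaos fails (Theorem \ref{thm2}). To our
knowledge, neither the threshold nor the rate \(1/N\) for service times of
infinite variance was known. Theorem \ref{thm1} covers load balancing used by a
small fraction of the customers, at any load below one. It does not cover the
models of \cite{BLP} in which all customers use it.

Informally, the exponent arises as follows. During a service of length \(T\) the
number of arrivals fluctuates by about \(\sqrt T\). A relative change \(\theta\)
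of the arrival intensity shifts this number by about \(\theta T\), and so changes
its law by about \(\theta\sqrt T\). A fraction of order \(T\,\PP(S>T)\) of the
servers is occupied by such services. Thus the system amplifies a perturbation
by the factor \(T^{3/2}\PP(S>T)\).

The proof of Theorem \ref{thm1} starts from Lacker's idea \cite{L} of estimating
the relative entropy of a few particles through a larger group of particles. We
combine it with restarts from the past, as in \cite{Loynes}, \cite{PW}. The new
ingredient is the way the group is enlarged. For each time scale we add queues
sampled only among those which may fail to forget their past on that scale. The
entropy is then multiplied by the probability of this rare event, and no
functional inequality is needed.

The Main section below describes the model and contains two subsections, one for
each theorem and its proof. Appendix 1 lists the classical facts that are used.
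Appendix 2 proves two lemmas based on regeneration.

\section{Main section}

The state of a queue is \(X=(k,x,y)\). Here \(k\ge0\) is the number of
customers, \(x\ge0\) is the time since the last arrival, and \(y\ge0\) is the
service already received by the customer at the server, with \(y=0\) if \(k=0\).
An arrival leads to \((k+1,0,y)\) and a departure to \((k-1,x,0)\). Between
jumps \(x\) grows at unit speed, and so does \(y\) if \(k>0\). For a signed
measure \(\nu\) put \(\nu(f)=\int f\,d\nu\) and
\(\|\nu\|=\sup_{|f|\le1}\nu(f)\).

\medskip
{\bf The assumptions}:
\begin{itemize}
\item[(A1)] The functions \(h^\pm:[0,\infty)\to[0,\bar h]\) are Borel, and
\(h^+(x)\ge\underline h\) for \(x\ge x_0\), where
\(\bar h,\underline h,x_0\in(0,\infty)\).

\item[(A2)] The interarrival time \(A\) and the service time \(S\), with tails
\(\bar F(x)=\exp(-\int_0^xh^+)\) and \(\bar G(y)=\exp(-\int_0^yh^-)\), satisfy
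\(\E S<\E A\).

\item[(A3)] The intensities of arrivals and departures are
\[
\Lambda^+[X,\mu]=h^+(x)(1+\Phi^+[X,\mu]),\quad
\Lambda^-[X,\mu]=1(k>0)h^-(y)(1+\Phi^-[X,\mu]),
\]
where, for a fixed \(d\ge1\) and Borel kernels with \(|\phi^\pm|\le\eps<1\),
\[
\Phi^\pm[X,\mu]=\int\phi^\pm(X,Y_1,\dots,Y_d)\,\mu(dY_1)\cdots\mu(dY_d).
\]

\item[(A4)] \(\E S^p<\infty\) for some \(p>3/2\).
\end{itemize}
For \(d=1\) the intensities have the form considered in \cite{V}. Assumption
(A1) allows, for example, Poisson or Erlang arrivals and Pareto or lognormal
service times.

The {\em mean-field queue} is the process with intensities
\(\Lambda^\pm[X_t,\mu_t]\), where \(\mu_t=\Law(X_t)\). It is well defined by the
following standard argument. Let \(X,X'\) have the intensities
\(\Lambda^\pm[\cdot,\nu_t]\) and \(\Lambda^\pm[\cdot,\nu'_t]\) for given
measurable flows \(\nu,\nu'\). Coupling them until their first disagreement gives
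\[
\|\Law(X_t)-\Law(X'_t)\|\le\|\Law(X_0)-\Law(X_0')\|
+4d\bar h\int_0^t\|\nu_s-\nu'_s\|\,ds .
\]
Picard iterations and Gronwall's lemma then show that \((\mu_t)\) exists, is
unique, and depends continuously on \(\mu_0\) in total variation. The law
\(\mu_0\) is an {\em equilibrium} if \(\mu_t=\mu_0\) for all \(t\).

The {\em \(N\)-system} is the Markov process \((X^1_t,\dots,X^N_t)\) in which
queue \(i\) jumps with intensities \(\Lambda^\pm[X^i_t,\mu^N_t]\), where
\(\mu^N_t=N^{-1}\sum_j\delta_{X^j_t}\). When it starts from
\(\mu_0^{\otimes N}\), we write \(\mu_t^{N,m}=\Law(X^1_t,\dots,X^m_t)\).

\subsection{Uniform propagation of chaos}

\begin{theorem}\label{thm1}
Assume (A1)--(A4). There are \(\eps_0>0\) and \(C<\infty\), depending only on
\(h^\pm\) and \(d\), such that the following holds for \(\eps\le\eps_0\).

(a) For every \(\mu_0\) and every \(m\),
\[
\lim_{N\to\infty}\,\sup_{t\ge0}\|\mu^{N,m}_t-\mu_t^{\otimes m}\|=0 .
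\]
If \(\mu_0\) has bounded support, then with a constant \(C'=C'(h^\pm,d,\mu_0)\),
\[
\sup_{t\ge0}\|\mu^{N,m}_t-\mu_t^{\otimes m}\|\le C'\,\frac{m^2}{N},
\qquad 1\le m\le N .
\]

(b) The mean-field queue has a unique equilibrium \(\pi\), and
\(\|\mu_t-\pi\|\to0\) for every \(\mu_0\). The \(N\)-system has a unique
stationary law, and its marginals \(\pi^{N,m}\) satisfy
\[
\|\pi^{N,m}-\pi^{\otimes m}\|\le C\,\frac{m^2}{N},\qquad 1\le m\le N .
\]
\end{theorem}

The order \(1/N\) cannot be improved. Take \(d=1\), \(\phi^-=0\) and
\(\phi^+(X,Y)=\eps1(X=Y)\). Then \(\pi\) is the stationary law of the queue
without interaction, while the stationary \(N\)-system consists of independent
queues with arrival hazard rate \((1+\eps/N)h^+\). The probabilities of a busy
server are \(\E S/\int\bar F\) and \(\E S/\int\bar F^{1+\eps/N}\), and their
difference is of order \(1/N\). We do not claim that the factor \(m^2\) is
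optimal.

For an example with routing, let \(h^+\) be constant. Suppose that each arriving
customer, with probability \(\eps/d\), samples \(d\) more queues uniformly with
replacement and joins one of the \(d+1\) queues by any Borel rule based on their
states. This system satisfies (A3) with \(\phi^-=0\).

\medskip
{\em Proof of Theorem \ref{thm1}.} The constants \(C\) depend only on \(h^\pm\)
and \(d\).

\medskip
{\bf 1. Data and coins.} Fix \(\mu_0\) and the corresponding flow \((\mu_t)\).
Let \(\kappa\in(0,1/2]\) be given by Lemma \ref{lem1} below, and let
\(\eps\le\kappa/4\). The {\em data} \(\omega\) of one queue consist of two
independent parts.
\begin{itemize}
\item Two independent Poisson processes of rate \(2\bar h\) on \((0,\infty)\),
the {\em arrival points} and the {\em service points}. Each point has a mark
\(v\), uniform on \([0,2\bar h]\). Each arrival point also has a {\em cap}
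\(\sigma\) with tail \(\bar G^{1-\kappa}\). All marks and caps are independent.
\item An initial state with law \(\mu_0\), and independent caps with the same
tail for the customers present. The cap of the customer in service is
conditioned to exceed \(y\). This part is regarded as located at time \(0\).
\end{itemize}
Let \(\Q\) be the law of \(\omega\). Under \(\Q\) the data in disjoint time
intervals are independent. The {\em workload} is the sum of the caps of the
customers present, minus \(y\). Its initial value is denoted by \(W_0\).

Each point also receives a {\em coin} \(z\in\{-1,1\}\), which is not part of the
data. The data and the coins define a path as follows. At a point \(s\) at which
the state is \(X\), put
\(\xi^\pm=\Phi^\pm[X,\mu_s]+\kappa z/2\in[-\kappa,\kappa]\). At an arrival
point, a customer with the cap \(\sigma\) joins the queue if
\(v<h^+(x)(1+\xi^+)\). At a service point, the customer in service, if any,
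leaves if \(v<h^-(y)(\kappa+\xi^-)\). That customer also leaves when \(y\)
reaches the cap. Ties between a cap and a point are resolved by any fixed rule.
We take the paths left-continuous, which does not change the laws at fixed times.

The value of a cap is not used before it is reached, so the caps produce
departures with intensity \((1-\kappa)h^-(y)\). Consequently, coins with
conditional mean \(u\) give the intensities
\(h^\pm\cdot(1+\Phi^\pm[X,\mu_s]+\kappa u/2)\). Independent fair coins give the
mean-field queue. To obtain the \(N\)-system, take independent data
\(\omega^1,\dots,\omega^N\) and toss the coins in chronological order. Given all
the data and all earlier coins, the coin at a point \(s\) of queue \(i\) has mean
\begin{equation}\label{coin}
u=\frac2\kappa\bigl(\Phi^\pm[X^i_s,\mu^N_s]-\Phi^\pm[X^i_s,\mu_s]\bigr)\in[-1,1],
\end{equation}
with the sign \(+\) for an arrival point and \(-\) for a service point. The path
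of each queue is a function of its own data and coins, and the interaction
enters only through (\ref{coin}).

For \(0<s<t\), let \(X^{[s]}_t\) be the state at time \(t\) of the queue started
from \((0,0,0)\) at time \(s\) and driven by the data and coins in \([s,t)\).
Let \(X^{[0]}_t\) be the state of the queue with its true initial data. Put
\(s_T=(t-T)_+\). For \(1\le T<t\) define
\[
B_{t,T}=\bigl\{\omega:\ X_t^{[s_{2T}]}\ne X_t^{[s_T]}
\mbox{ for at least one choice of the coins}\bigr\}.
\]
This event is determined by the data in \([s_{2T},t)\). The next two lemmas are
proved in Appendix 2.

\begin{lemma}\label{lem1}
Assume (A1)--(A4). There are \(\kappa\in(0,1/2]\), \(a\in(1/2,1)\) and
\(c_0,C_0>0\), depending only on \(h^\pm\), such that \(\E\sigma<\infty\) and,
for \(\eps\le\kappa/4\) and \(1\le T<t\),
\[
\Q(B_{t,T})\le C_0T^{-a}+1(t\le2T)\,\Q(W_0>c_0T).
\]
\end{lemma}

\begin{lemma}\label{lem2}
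Assume (A1)--(A3), and either (A4) or \(\phi^-=0\). If \(\eps\) is small enough,
depending only on \(h^\pm\), then every \(N\)-system has a stationary law and
converges to it in total variation from every initial law.
\end{lemma}

{\bf 2. Observed and hidden queues.} Fix \(N\). A {\em view} is a triple
\[
V=(O,(\omega^i)_{i\in O},w).
\]
Here \(O\subset\{1,\dots,N\}\) is the set of {\em observed} queues. Their data
\(\omega^i\) are deterministic and locally finite, with no two points at the
same time. The function \(w(\omega)\) is measurable, \(0\le w\le1\), and
\(\Q(w)>0\). The other queues are {\em hidden}. Under the measure \(\PP_V\)
their data are independent with law \(w\Q/\Q(w)\), and all coins are tossed
according to (\ref{coin}). The norm of \(L^2(\PP_V)\) is denoted by
\(|\cdot|_2\).

Let \(\G_t\) be the finite sigma-algebra generated by the coins of the observed
queues before time \(t\). It determines \(X^i_t\) for \(i\in O\). Given
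\(\G_t\), the hidden queues are exchangeable. For a hidden queue \(j\) put
\[
\Delta(V,t)=\bigl|\,\|\Law(X^j_t\,|\,\G_t)-\mu_t\|\,\bigr|_2 ,
\]
and put \(\Delta(V,t)=0\) if no queue is hidden.

We shall bound \(\Delta\) in terms of the size of the view. Let
\(\delta=(2a-1)/6\), \(q=1/(1-\delta)\), and
\begin{align*}
\gamma_t(\omega)&=1+\sup_{l=0,1,\dots}(1+l)^{-\delta}\,
\#\{\mbox{points of \(\omega\) in }[t-l-1,t-l)\},\\
\Gamma(V,t)&=1+N\|1-w\|_{L^q(\Q)}+\sum_{i\in O}\gamma_t(\omega^i).
\end{align*}
Bounding the \(r\)-th power of the supremum by a sum, with \(r>1/\delta\), we see
that all moments of \(\gamma_t\) under \(\Q\) are bounded uniformly in \(t\).
Every unit interval to the left of \(t\) is covered by two of the intervals
\([t-l-1,t-l)\), and hence
\begin{equation}\label{shift}
\Gamma(V,s)\le2(2+t-s)^\delta\,\Gamma(V,t),\qquad s\le t .
\end{equation}
If \(\Gamma(V,t)\le N/2\), then \(\Q(w)\ge1/2\) and at least \(N/2\) queues are
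hidden.

Fix \(t_0\ge2\). With the convention \(\sup\emptyset=0\), put
\begin{align*}
\beta&=\sup\bigl\{\Q(W_0>c_0T):\ T\ge t_0/2,\ \Q(W_0>c_0T)>T^{-a}\bigr\},\\
\psi(t)&=\frac{e^{t\wedge t_0}}N+\beta\,1(t>t_0),\qquad
M=1\vee\sup_{V,\ t>0}\frac{\Delta(V,t)}{\Gamma(V,t)\psi(t)} .
\end{align*}
The function \(\psi\) is nondecreasing and \(\psi\ge1/N\), so \(M\le2N\) is
finite. Our aim is the inequality \(M\le C(1+\eps M)\).

The definition of \(M\) has two consequences. First, for every view and distinct
hidden queues \(j_1,\dots,j_m\),
\begin{equation}\label{many}
\bigl|\,\|\Law(X^{j_1}_t,\dots,X^{j_m}_t\,|\,\G_t)-\mu_t^{\otimes m}\|\,\bigr|_2
\le CM\,m^2\,\Gamma(V,t)\psi(t).
\end{equation}
This is trivial if \(\Gamma(V,t)>N/2\). Otherwise, let \(V_l\) be the random view
obtained by declaring \(j_1,\dots,j_l\) observed, with their data. Given these
data, the system has the law \(\PP_{V_l}\). Replace the coordinates one at a time
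by independent variables with law \(\mu_t\). By convexity of the norm, the left
side of (\ref{many}) is at most \(\sum_{l<m}|\Delta(V_l,t)|_2\). It remains to
note that \(|\Gamma(V_l,t)|_2\le\Gamma(V,t)+Cl\), because \(w/\Q(w)\le2\).

Second, let \(s\) be a point of an observed queue \(i\), and let
\(\hat u=\E_V(u\,|\,\G_s)\) be the conditional mean of its coin. The quantity
\(\Phi^\pm[X^i_s,\mu^N_s]\) is an average over \(d\)-tuples of queues. The
fraction of tuples with an observed or a repeated index is at most
\((d|O|+d^2)/N\). Apply (\ref{many}) to the other tuples. Since \(X^i_s\) is
\(\G_s\)-measurable, we obtain
\begin{equation}\label{mean}
|\hat u|_2\le C\eps M\,\Gamma(V,s)\psi(s).
\end{equation}

{\bf 3. One time window.} Fix a view \(V\) and \(I=[s,t)\), where \(0\le s<t\).
Let \(\zeta^j\) denote the data and coins of queue \(j\) in \(I\). Let \(\Q_I\)
be the law of this object when the data have law \(\Q\) and the coins are fair
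and independent. For an event \(B\) determined by the data in \(I\), and a hidden
queue \(j\), put
\[
D(s,B)=\sup_{|g|\le1_B}\bigl(\E_V(g(\zeta^j)\,|\,\G_t)-\Q_I(g)\bigr).
\]

\begin{lemma}\label{lem3}
Let \(\Gamma:=\Gamma(V,t)\le N/2\) and \(\Q(B)\le b\le1\). Then
\begin{equation}\label{rough}
|D(s,B)|_2\le C\bigl(b+\sqrt{b/N}\bigr).
\end{equation}
If, moreover, \(Nb\ge2\Gamma\), then
\begin{equation}\label{fine}
|D(s,B)|_2\le\frac CN\bigl(\Gamma b^{\delta/2}+e^{-Nb}\bigr)
+C\eps M\Gamma\,b^{1-3\delta/2}\,\Sigma,
\end{equation}
where \(\Sigma^2=\sum_{0\le l<t-s}(1+l)^{3\delta}\psi(t-l)^2\).
\end{lemma}

{\em Proof.} Write \(\PP=\PP_V\) and \(D=D(s,B)\). Let \(n\ge N/2\) be the number
of hidden queues, and let \(n_B\) be the number of those with \(\omega^j\in B\).
By exchangeability,
\begin{equation}\label{triv}
D\le b+n^{-1}\E(n_B\,|\,\G_t).
\end{equation}
The variable \(n_B\) is binomial with success probability at most \(2b\). This
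gives (\ref{rough}).

{\em Enlarging the view.} Now let \(\theta=\Gamma/(Nb)\le1/2\). Using additional
independent randomness, select each hidden queue with \(\omega^j\in B\) with
probability \(\theta\). Let \(V'\) be the random view in which the selected
queues, with their data, are added to the observed ones, and \(w\) is replaced by
\(w'=w(1-\theta1_B)\). The selection does not use the coins. Therefore, given
\(V'\), the system has the law \(\PP_{V'}\). We have
\[
\Gamma':=\Gamma(V',t)\le\Gamma+N\theta b^{1-\delta}+\sum_{j\notin O}\eta_j,
\qquad \eta_j=1(j\mbox{ is selected})\,\gamma_t(\omega^j).
\]
The \(\eta_j\) are independent. By H\"older's inequality, for \(r=1,2,3\),
\[
\sum_j\E\eta_j^r\le2N\theta\,\Q(1_B\gamma_t^r)\le CN\theta b^{1-\delta}
=C\Gamma b^{-\delta}.
\]
Expanding the cube of the sum, and using \(\Gamma b^{-\delta}\ge1\), we get
\begin{equation}\label{cube}
\E\,\Gamma'^{\,3}\le C\Gamma^3b^{-3\delta}.
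\end{equation}

{\em The entropy.} Define \(\tilde\PP\) in the same way as \(\PP\), except that
all coins at times \(\ge s\) are fair and independent of everything else. Let
\(\G'\supset\G_t\) be generated by \(V'\) and by the coins before \(t\) of the
queues observed in \(V'\). Let \(H\) be the relative entropy of \(\PP\) with
respect to \(\tilde\PP\) on \(\G'\).

The view \(V'\) and the coins before \(s\) have the same joint law under both
measures. By the chain rule (Appendix 1), \(H\le\E\sum\hat u^2\). The sum is over
the points in \(I\) of the queues observed in \(V'\), and \(\hat u\) is computed
for the view \(V'\). At most \((1+l)^\delta\Gamma'\) of these points lie in
\([t-l-1,t-l)\). For each of them, (\ref{mean}) and (\ref{shift}) give
\[
\E_{V'}\hat u^2\le C\eps^2M^2(1+l)^{2\delta}\,\Gamma'^{\,2}\psi(t-l)^2 .
\]
Together with (\ref{cube}), this yields
\begin{equation}\label{entropy}
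H\le C\eps^2M^2\Gamma^3b^{-3\delta}\Sigma^2 .
\end{equation}
Let \(\hat H\) be the relative entropy of \(\PP(\cdot\,|\,\G_t)\) with respect to
\(\tilde\PP(\cdot\,|\,\G_t)\) on \(\G'\). By the chain rule again,
\(\E\hat H\le H\).

{\em An exponential moment under \(\tilde\PP\).} Let \({\cal F}\) be generated by
\(\G_t\) and by all data and coins before \(s\). Let \(w_s\) and \(w_t\) be the
conditional \(\Q\)-expectations of \(w\) given the data before \(s\) and before
\(t\), respectively. The conditional law of the coins before \(s\), given all the
data, involves only the data before \(s\). So under \(\tilde\PP\), given
\({\cal F}\), the variables \(\zeta^j\), \(j\notin O\), are independent. The law
of \(\zeta^j\) has the density \(\ell_j=w_t/w_s\) with respect to \(\Q_I\), where
the data before \(s\) are frozen at those of \(\omega^j\).

Put \(r_j=\Q_I(1_B|\ell_j-1|)\in[0,2]\). These variables are independent, since
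\(r_j\) is a function of the data of queue \(j\) before \(s\). By H\"older's and
Jensen's inequalities,
\[
\E r_j=\frac{\Q(1_B|w_t-w_s|)}{\Q(w)}\le4\|1-w\|_{L^q(\Q)}\,b^\delta
\le\frac{4\Gamma b^\delta}{N}.
\]
Define
\[
R=\ln\tilde\E\bigl(e^{2\sum_jr_j}\,\big|\,\G_t\bigr)
=\ln\E\bigl(e^{2\sum_jr_j}\,\big|\,\G_s\bigr)\ge0 .
\]
The two expressions agree because the coins in \(I\) are independent of
everything else under \(\tilde\PP\), and the two measures coincide before \(s\).
Since \(e^{2r_j}\le1+Cr_j\), we have \(\E e^R\le e^\alpha\) with
\(\alpha=C\Gamma b^\delta\). If \(\alpha\le1\), use \(R^2\le2(e^R-1)\). If
\(\alpha>1\), use \(\PP(R>\alpha+r)\le e^{-r}\). In both cases
\(\E R^2\le C(\alpha+\alpha^2)\), so that
\begin{equation}\label{R}
|R|_2\le C\Gamma b^{\delta/2}.
\end{equation}

Take \(|g|\le1_B\) and \(0<\tau\le1\). Let \(Z\) be the sum of \(g(\zeta^j)\)
over the selected queues. It is \(\G'\)-measurable, and
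\(\E(Z\,|\,\G_t)=n\theta\,\E(g(\zeta^j)\,|\,\G_t)\). The inequalities
\(e^r-1\le r+r^2\) and \(|e^r-1|\le2|r|\), valid for \(|r|\le1\), give
\begin{align*}
\tilde\E(e^{\tau Z}\,|\,{\cal F})
&=\prod_{j\notin O}\bigl(1+\theta\,\Q_I((e^{\tau g}-1)\ell_j)\bigr)\\
&\le\exp\Bigl(n\theta\bigl(\tau\Q_I(g)+\tau^2b\bigr)+2\tau\theta\sum_jr_j\Bigr).
\end{align*}
As \(\tau\theta\le1\), Jensen's inequality implies
\[
\ln\tilde\E(e^{\tau Z}\,|\,\G_t)
\le n\theta\bigl(\tau\Q_I(g)+\tau^2b\bigr)+\tau\theta R .
\]

{\em Return to \(\PP\).} On each atom of \(\G_t\) apply the entropy inequality
(Appendix 1) to \(\tau Z\), divide by \(\tau n\theta\), and take the supremum
over \(g\). Since \(n\theta\ge\Gamma/(2b)\),
\[
D\le\tau b+\frac{2b\hat H}{\tau\Gamma}+\frac{2R}N,\qquad 0<\tau\le1 .
\]
On the atoms where \(\hat H\le\Gamma\), take \(\tau=(\hat H/\Gamma)^{1/2}\), or
let \(\tau\to0\) if \(\hat H=0\). On the other atoms use (\ref{triv}). In both
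cases
\[
D\le9b\,(\hat H/\Gamma)^{1/2}+\frac{2R}N
+\frac2N\E\bigl((n_B-8nb)_+\,|\,\G_t\bigr).
\]
Finally,
\[
\E(n_B-8nb)_+^2\le2\E e^{n_B-8nb}\le2e^{(2(e-1)-8)nb}\le2e^{-2Nb}.
\]
Now (\ref{fine}) follows from (\ref{entropy}) and (\ref{R}). Lemma \ref{lem3} is
proved.

\medskip
{\bf 4. Summation over the windows.} We claim that for every view and every
\(t>0\), with \(\Gamma=\Gamma(V,t)\),
\begin{equation}\label{close}
\Delta(V,t)\le C(1+\eps M)\,\Gamma\psi(t).
\end{equation}
If \(\Gamma>N/2\), this follows from \(\Delta\le2\). So let \(\Gamma\le N/2\),
and let \(\Omega\) be the set of all data.

If \(t\le t_0\), then \(\Delta(V,t)\le|D(0,\Omega)|_2\). Apply (\ref{fine}) with
\(b=1\). Here \(\psi(t-l)=e^{-l}\psi(t)\), so \(\Sigma\le C\psi(t)\), and
(\ref{close}) follows.

Let \(t>t_0\), and let \(T\) run over those of the numbers \(1,2,4,\dots\) which
are less than \(t\). For \(|f|\le1\),
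\[
f(X^{[0]}_t)=f(X^{[t-1]}_t)
+\sum_T\bigl(f(X_t^{[s_{2T}]})-f(X_t^{[s_T]})\bigr).
\]
The term with index \(T\) is a function of the data and coins in \([s_{2T},t)\),
and its absolute value is at most \(2\cdot1_{B_{t,T}}\). Under \(\Q\) with fair
coins the left side has expectation \(\mu_t(f)\). Hence
\[
\Delta(V,t)\le|D(t-1,\Omega)|_2+2\sum_T|D(s_{2T},B_{t,T})|_2 .
\]
By (\ref{fine}) with \(b=1\), the first term is at most
\(C(1+\eps M)\Gamma\psi(t)\).

Put \(b_T=1\wedge(C_0+1)T^{-a}\). By Lemma \ref{lem1}, \(\Q(B_{t,T})\le b_T\),
except possibly for the largest \(T\). In the exceptional case \(T\ge t_0/2\) and
\(\Q(W_0>c_0T)>T^{-a}\), so \(\Q(B_{t,T})\le(C_0+1)\beta\). By (\ref{rough}) that
term is at most \(C(\beta+1/N)\le C\psi(t)\).

For the remaining terms with \(Nb_T<2\Gamma\) use (\ref{rough}). These \(b_T\)
decrease geometrically, so the terms sum to at most \(C\Gamma/N\). For the terms
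with \(Nb_T\ge2\Gamma\) use (\ref{fine}), where
\(\Sigma\le CT^{(1+3\delta)/2}\psi(t)\). Over these \(T\),
\[
\sum_Tb_T^{\delta/2}\le C,\qquad \sum_Te^{-Nb_T}\le C,\qquad
\sum_Tb_T^{1-3\delta/2}\,T^{(1+3\delta)/2}\le C .
\]
The second bound holds because \(Nb_T\ge2\) and, apart from a bounded number of
terms, the \(b_T\) form a geometric progression. The third holds because
\[
a(1-3\delta/2)-(1+3\delta)/2>a-1/2-3\delta=0 .
\]
This is where \(a>1/2\), and thus (A4), is needed. So (\ref{close}) is proved.

It follows that \(M\le C(1+\eps M)\). Since \(M\) is finite, we obtain \(M\le2C\)
whenever \(\eps\le1/(2C)\). This bound does not depend on \(N\), \(\mu_0\) or
\(t_0\).

\medskip
{\bf 5. Conclusion.} The view with \(O=\emptyset\) and \(w=1\) is the
\(N\)-system itself, and it has \(\Gamma=1\). By (\ref{many}), for every
\(t_0\ge2\),
\begin{equation}\label{final}
\sup_{t\ge0}\|\mu^{N,m}_t-\mu_t^{\otimes m}\|
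\le Cm^2\bigl(e^{t_0}/N+\beta\bigr).
\end{equation}
Since \(W_0\) is finite, \(\beta\to0\) as \(t_0\to\infty\). This proves the first
assertion of (a). If \(\mu_0\) has bounded support, then \(W_0\) is integrable,
because \(\E\sigma<\infty\) and \(\bar G(y)\ge e^{-\bar hy}\). As \(a<1\),
Markov's inequality gives \(\beta=0\) for large \(t_0\). This proves the second
assertion.

Let \(\eps_0\) also be small enough for Lemma \ref{lem2}. Then the stationary law
of the \(N\)-system exists and is unique, and for every \(\mu_0\),
\[
\limsup_{t\to\infty}\|\mu_t-\pi^{N,1}\|\le\sup_t\|\mu_t-\mu^{N,1}_t\|\to0,
\qquad N\to\infty .
\]
Hence \((\pi^{N,1})\) is a Cauchy sequence, and its limit \(\pi\) satisfies
\(\|\mu_t-\pi\|\to0\) for every \(\mu_0\). By continuity of the flow in the
initial law, \(\pi\) is an equilibrium. It attracts every solution, so it is the
only one. Finally, start from the state \((0,0,0)\). Then \(W_0=0\), and
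(\ref{final}) holds with \(t_0=2\) and \(\beta=0\). Letting \(t\to\infty\) gives
the bound in (b). Theorem \ref{thm1} is proved.

\subsection{Multiple equilibria}

We now show that (A4) is necessary. In the example all arrival intensities are
multiplied by one common factor, which depends on the average of a single smooth
function of the state.

\begin{theorem}\label{thm2}
Assume (A1) and (A2), and suppose that \(\E S^p=\infty\) for all \(p>3/2\). Then
for every \(\eps\in(0,1)\) there is an interaction satisfying (A3), with \(d=1\),
a constant \(\phi^-\), and a kernel \(\phi^+(X,Y)\) which is a smooth function of
\(Y\) only, such that the mean-field queue has at least three equilibria. If
\(\mu_0\) is a suitable one of them, then
\[
\limsup_{N\to\infty}\,\sup_{t\ge0}\|\mu^{N,1}_t-\mu_t\|>0 .
\]
One may take \(\phi^-=0\) if
\begin{equation}\label{heavy}
\limsup_{y\to\infty}y^{3/2}\bar G(y)=\infty .
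\end{equation}
\end{theorem}

{\em Proof of Theorem \ref{thm2}.} Suppose first that (\ref{heavy}) fails. Then
\(\bar G(y)\le Cy^{-3/2}\), so \(\int\bar G^{1-\eps'}<\E A\) for some small
\(\eps'\in(0,\eps]\). The choice \(\phi^-=-\eps'\) replaces \(\bar G\) by
\(\bar G^{1-\eps'}\). The new tail satisfies (\ref{heavy}), since otherwise
\(\bar G\) would satisfy (A4). After absorbing the factor \(1-\eps'\) into
\(h^-\), we may therefore assume (\ref{heavy}) and take \(\phi^-=0\).

Fix \(0<\eps_1\le\eps\wedge\frac12\) so small that Lemma \ref{lem2} applies and
\(\E S<\int\bar F^{1+\eps_1}\). For \(|\theta|\le\eps_1\), let \(\pi_\theta\) be
the stationary law of the ordinary \(GI/GI/1\) queue with hazard rates
\((1+\theta)h^+\) and \(h^-\). Its arrival rate is
\(\lambda_\theta=1/\int\bar F^{1+\theta}\), and
\(d\lambda_\theta/d\theta\ge c_1>0\) on \([-\eps_1,\eps_1]\).

Let \(\chi:\mathbb R\to[0,1]\) be smooth, not identically zero, and supported in
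\([1,2]\). Let \(\varsigma:\mathbb R\to[-1,1]\) be smooth and odd, with
\(\varsigma=1\) on \([1,\infty)\). For a large \(T\), to be chosen, and
\(Y=(k,x,y)\), put
\[
f(Y)=f(k,y)=\chi(y/T)\,\varsigma\Bigl(\frac{k-\lambda_0y}{\sqrt T}\Bigr),
\qquad \phi^+(X,Y)=\eps_1f(Y).
\]
If \(\theta=\eps_1\pi_\theta(f)\), then \(\pi_\theta\) is an equilibrium.
Different roots give different values of \(\pi_\theta(f)\), and so different
equilibria.

We first check that \(\pi_\theta(f)\) is continuous in \(\theta\). Realize the
interarrival times \(A^\theta_i\) for all \(\theta\) by the quantile coupling.
They are nonincreasing in \(\theta\) and almost surely continuous at each fixed
\(\theta\). Use the same service times \(S_i\) for all \(\theta\). A cycle starts
with an arrival to the empty system. It serves
\[
n_\theta=\min\Bigl\{n\ge1:\sum_{i\le n}(S_i-A_i^\theta)<0\Bigr\}
\le n_*:=n_{\eps_1}
\]
customers, and \(\E n_*<\infty\). By Wald's identity its mean length is
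\(\E n_\theta/\lambda_\theta\), and its length is at most the integrable variable
\(\sum_{i\le n_*}A_i^{-\eps_1}\). Simultaneous arrivals and departures have
probability zero. So the length of the cycle and the integral of \(f\) over it
are almost surely continuous at each \(\theta\). The ratio of their expectations
is \(\pi_\theta(f)\), which is continuous by dominated convergence.

Let \(K_i\) be the queue length when the \(i\)-th service starts, and let
\(N_i(y)\) be the number of arrivals in the next \(y\) units of time. The
variable \(S_i\) is independent of \((1(i\le n_\theta),K_i,N_i)\). Hence
\begin{equation}\label{cycle}
\pi_\theta(f)=\frac{\lambda_\theta}{\E n_\theta}\int_T^{2T}\bar G(y)\,
\E\sum_{i\le n_\theta}f(K_i+N_i(y),y)\,dy .
\end{equation}
For \(i\le n_\theta\) we have \(K_i\le n_*\). So, for large \(T\),
\[
\E\sum_{i\le n_\theta}1(K_i>\sqrt T)\le\E\,n_*1(n_*>\sqrt T)\le\frac18
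\le\frac{\E n_\theta}8 .
\]
Given the past at the start of the \(i\)-th service, \(N_i\) is a delayed renewal
process. By (A1), the tails of its delay and of its gaps are bounded by
\(\exp(-\underline h(r-x_0)/2)\) at \(r\). Chebyshev's inequality for the renewal
epochs gives a constant \(L\), independent of \(\theta\) and of \(T\ge1\), such
that
\[
\PP\bigl(|N_i(y)-\lambda_\theta y|>L\sqrt T\,\big|\,\mbox{past}\bigr)\le\frac18,
\qquad y\le2T .
\]

Put \(\theta_T=(L+2)/(c_1\sqrt T)\), which is less than \(\eps_1\) for large
\(T\). Let \(\theta=\pm\theta_T\) and \(T\le y\le2T\). Then
\(\pm(\lambda_\theta-\lambda_0)y\ge(L+2)\sqrt T\). Outside the two exceptional
events above, \(\pm(K_i+N_i(y)-\lambda_0y)\ge\sqrt T\), so that
\(f(K_i+N_i(y),y)=\pm\chi(y/T)\). The expected number of exceptional indices
\(i\le n_\theta\) is at most \(\E n_\theta/4\). By (\ref{cycle}),
\[
\pm\pi_{\pm\theta_T}(f)\ge\frac{\lambda_{-\eps_1}}2\,T\,\bar G(2T)\int\chi .
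\]
By (\ref{heavy}), there are arbitrarily large \(T\) for which the right side
exceeds \(\theta_T/\eps_1\). Fix such a \(T\). The continuous function
\(\eps_1\pi_\theta(f)-\theta\) is nonnegative at \(-\eps_1\), negative at
\(-\theta_T\), positive at \(\theta_T\), and nonpositive at \(\eps_1\). Thus it
has at least three zeros.

Let \(\pi'\ne\pi''\) be two equilibria. By Lemma \ref{lem2},
\(\mu^{N,1}_t\to\pi^{N,1}\) both for \(\mu_0=\pi'\) and for \(\mu_0=\pi''\). For
one of these two laws, its distance to \(\pi^{N,1}\) is at least
\(\|\pi'-\pi''\|/2\) for infinitely many \(N\). Theorem \ref{thm2} is proved.

\section*{Appendix 1}

The following classical facts are used.

{\em Relative entropy} \cite{DE}. Let \(H(P|P')=\int\ln(dP/dP')\,dP\). For a
bounded measurable \(Z\), the entropy inequality states that
\[
\int Z\,dP\le H(P|P')+\ln\int e^Z\,dP' .
\]
By the chain rule, the relative entropy of two laws of a pair equals that of the
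first marginals plus the \(P\)-expectation of that of the conditional laws. The
relative entropy of a \(\pm1\) coin with mean \(u\) with respect to a fair coin
is at most its chi-square divergence, which is \(u^2\).

{\em A maximal inequality} (\cite{BE} and Doob's inequality). If \(\xi_l\) are
independent, identically distributed and centred, and \(0<a<1\), then
\[
\PP\Bigl(\max_{l\le n}|\xi_1+\dots+\xi_l|>r\Bigr)
\le2n\,r^{-1-a}\,\E|\xi_1|^{1+a}.
\]

{\em Regenerative processes} \cite[Ch.~VI]{As}. Suppose that the delay is almost
surely finite and that the cycle length has a density and a finite mean. Then the
probability of being in a measurable set at time \(t\) converges to the long-run
fraction of time spent in that set.

\section*{Appendix 2}

{\bf An upper bound for the input.} Fix a starting time \(s\) and consider the
arrival points after it. Call such a point {\em sure} if \(v<\underline h/2\) and
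its distance from the preceding arrival point exceeds \(x_0\); for the first
point the distance is measured from \(s\). Every queue running since time \(s\)
accepts a customer at a sure point, whatever its state at time \(s\) and whatever
the coins.

The sure points cut \([s,\infty)\) into an initial block and blocks
\(1,2,\dots\), each of the latter beginning with a sure point. The gaps and marks
of the arrival points are independent, so the blocks \(1,2,\dots\) are
independent and identically distributed. The number of arrival points in each
block, including the initial one, has a geometric tail. The lengths \(L_l\) of
the blocks exceed \(x_0\) and have an exponential moment.

From the first sure point on, the rule ``accept if \(v<h^+(x)\)'' produces a
renewal process with gaps distributed as \(A\). Call its points {\em basic}. They
include all sure points. By the law of large numbers, the mean number of basic
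points in a block is \(\E L_1/\E A\). In a block \(l\ge1\), call an arrival point
\(r\) {\em doubtful} if \(|v-h^+(r-r')|\le\kappa\bar h\) for some earlier arrival
point \(r'\) of the same block. Before the first doubtful point of the block,
every queue accepts exactly the basic points, because \(|\xi^+|\le\kappa\).

Call an arrival point {\em possible} if it lies in the initial block, or is
basic, or lies at or after a doubtful point of its block. This property depends
only on the data up to that point, and only possible points can be accepted. Let
\(J^s[r,r']\) be the sum of the caps of the possible points in \([r,r']\). Let
\(U_l\) be the same sum over block \(l\), with \(l=0\) for the initial block.
Consider a server of unit speed fed with the work \(J^s\). If its workload
\(\bar W\) dominates that of a queue at time \(s\), then it does so at all later
times, for all values of the coins.

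Let \(\kappa\downarrow0\). Almost surely a given block eventually has no doubtful
point, so the mean number of possible points in it tends to \(\E L_1/\E A\).
Under (A4) we have \(\bar G(y)\le Cy^{-p}\), so
\(\E\sigma=\int\bar G^{1-\kappa}\to\E S\). The caps are independent of the points
and their marks. Hence we can fix \(\kappa\in(0,1/2]\) and \(a\in(1/2,1)\) such
that
\[
\bar\rho:=\E U_1/\E L_1<1,\qquad \E U_0^{1+a}+\E U_1^{1+a}<\infty .
\]

We shall also use the following {\em trials}. The first trial starts at the first
time \(r\) with \(\bar W_r=0\) and lasts for the time \(x_0+1\). It succeeds if
the first arrival point after \(r\) lies in \((r+x_0,r+x_0+1)\) and has
\(v<\underline h/2\). Each later trial starts at the first time, not before the
end of the previous trial, at which \(\bar W=0\). The starting times are stopping
times, so the trials succeed independently with a fixed positive probability. The
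trials cover all the idle time of \(\bar W\). A success produces a sure point
which finds \(\bar W\) at zero.

\medskip
{\em Proof of Lemma \ref{lem1}.} Put \(c_0=(1-\bar\rho)/5\). For every \(s\),
with probability at least \(1-CT^{-a}\),
\begin{equation}\label{input}
J^s[r,r']\le\bar\rho\,(r'-r)+c_0T\qquad\mbox{for all }s\le r\le r'\le s+2T .
\end{equation}
Indeed, only blocks with \(l\le2T/x_0\) can meet \([s,s+2T]\). Consider \(U_0\),
the lengths \(L_l\), and the absolute values of the partial sums of
\(U_l-\bar\rho L_l\), for \(1\le l\le2T/x_0\). By Markov's inequality and the
maximal inequality, they are all at most \(c_0T/5\) outside an event of
probability \(CT^{-a}\). Summing \(U_l\) over the blocks that meet \([r,r']\)
then gives (\ref{input}).

Suppose that (\ref{input}) holds for \(s=s_{2T}\) and for \(s=s_T\). If
\(s_{2T}=0\), suppose also that \(W_0\le c_0T\). By the reflection formula, the
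workload of \(X^{[s_{2T}]}\) at time \(s_T\) is at most \(2c_0T\), for all values
of the coins. Start \(\bar W\) from \(2c_0T\) at time \(s_T\) and feed it with
\(J^{s_T}\). It dominates the workloads of both \(X^{[s_{2T}]}\) and
\(X^{[s_T]}\). Its idle time in \([s_T,t)\) is at least
\[
T-2c_0T-(\bar\rho T+c_0T)=2c_0T .
\]
So at least \(2c_0T/(x_0+1)-1\) trials are completed by time \(t\). The
probability that so many initial trials all fail is exponentially small in \(T\).
At a success both queues are empty and accept the same customer. From then on
they have the same state, caps and coins, so they coincide at time \(t\). Lemma
\ref{lem1} is proved.

\medskip
{\em Proof of Lemma \ref{lem2}.} Under (A4) use the construction above. If
\(\phi^-=0\), omit the service points and give the caps the tail \(\bar G\). Then
\(\bar\rho<1\) for small \(\kappa\) by (A2) alone. In both cases let
\(\eps\le\kappa/4\).

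Fix the initial state of the \(N\)-system. The workloads of its queues are
dominated by independent processes \(\bar W^1,\dots,\bar W^N\) started at time
\(0\). Each \(\bar W^i\) regenerates at the sure points which find it at zero. By
the law of large numbers it is idle for the fraction \(1-\bar\rho\) of time. The
trials then show that its regenerations have a positive frequency, so the mean
cycle length is finite. The cycle length has a density, since it is the position
of a Poisson point. Therefore \(\PP(\bar W^i_t=0)\to1-\bar\rho\). By independence
and Fatou's lemma, for every initial law,
\begin{equation}\label{empty}
\liminf_{t\to\infty}\PP(\mbox{all queues are empty at time }t)\ge(1-\bar\rho)^N .
\end{equation}

Let \(P_t\) be the transition kernel of the \(N\)-system, and let \(t_1=x_0+1\).
Start with all queues empty. Consider the event that each queue makes exactly one
jump in \([0,t_1]\), namely an arrival in \([x_0,t_1]\). By (A1), the joint
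density of the arrival times on this event is bounded below, uniformly in the
initial ages. So there is a nonzero measure \(\nu\) with
\(P_{t_1}(\mathbf X,\cdot)\ge\nu\) for all states \(\mathbf X\) with empty
queues. By (\ref{empty}), every initial law \(\eta\) satisfies
\[
\eta P_t\ge\nu':=\tfrac12(1-\bar\rho)^N\nu\qquad\mbox{for all large }t .
\]

We finish with the lower bound argument of Lasota and Yorke \cite{LY}. Apply the
last inequality to the normalized positive and negative parts of \(\eta-\eta'\),
where \(\eta,\eta'\) are two initial laws. It gives
\(\|(\eta-\eta')P_t\|\le(1-\|\nu'\|)\|\eta-\eta'\|\) for large \(t\). By
iteration, \(\|(\eta-\eta')P_t\|\to0\).

Next, split the chain with kernel \(P_{t_1}\) by means of the minorization by
\(\nu\). By (\ref{empty}), the probability of a regeneration at step \(n\) is
bounded away from zero for large \(n\). By the elementary renewal theorem the
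mean cycle length is finite, so this chain has an invariant law \(\pi^N\). Every
\(\pi^NP_t\) is invariant for \(P_{t_1}\) as well, and hence equals \(\pi^N\) by
the preceding paragraph. Thus \(\pi^N\) is stationary, and
\(\|\eta P_t-\pi^N\|\to0\) for every \(\eta\). Lemma \ref{lem2} is proved.

\end{document}
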